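\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\Dmix}{D^{\mathrm{mix}}_{n,m}}
\newcommand{\Drel}{D^{\mathrm{rel}}_{n,m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Approximation Errors of Rapidly Mixing\\ Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how well Restricted Boltzmann Machines (RBMs) can approximate arbitrary distributions when their Gibbs sampler has to converge quickly. With $n$ visible units and enough hidden units, the maximal Kullback-Leibler divergence to the RBMs with mixing time at most $T$ is of order $n/T$, for $C\log n\le T\le 2^{\sqrt n}$. For relaxation time at most $R$ it is of order $\min\{\sqrt{n/R},\,n/R\}$, for $C\le R\le 2^{\sqrt n}$. Thus every distribution, however many modes it has, is within any fixed error of an RBM that mixes in $O(n)$ sweeps from every initial state, and this is optimal. The lower bounds hold for all models with conditionally independent visible units. The upper bounds use $O(k\sqrt n)$ hidden units for a target with $k$ support points, and never more than $2^n$.
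\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM) with $n$ visible and $m$ hidden units is given by a joint distribution
\begin{equation*}
q(x,h)=\frac1Z\exp\big(h^\top Wx+b^\top x+b'^\top h\big),\qquad x\in\{0,1\}^n,\ h\in\{0,1\}^m .
\end{equation*}
It produces samples by drawing $h$ given $x$ and $x$ given $h$ in turn. To simulate a target distribution $p$, the visible marginal of $q$ must be close to $p$, and this Markov chain must reach equilibrium in the available time.

Much is known about the first requirement. RBMs with enough hidden units are universal approximators \cite{LB,MA}, and $O(2^n\log n/n)$ units suffice \cite{MR}. Mont\'ufar, Rauh and Ay \cite{MRA} showed that RBMs can represent mixtures of product distributions supported on disjoint faces of the cube. They deduced that the maximal Kullback-Leibler divergence to the model is at most about $n-1-\log(m+1)$. These constructions send weights to infinity and give no control over the chain.

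The second requirement has been analyzed for restricted classes of weights: small weights \cite{Tosh}, equal weights \cite{KQWW} and positive weights \cite{FGY}. For general weights, approximate sampling is computationally hard \cite{LS}. Empirically the two requirements conflict, since a good fit to multimodal data creates barriers that the sampler rarely crosses \cite{RCM}. Jelin\v{c}i\v{c} et al.\ \cite{Jel} call this the mixing--expressivity tradeoff. Dabelow and Ueda \cite{DU} found numerically that the divergence is bounded below by a power $\tau^{-\alpha}$ of an autocorrelation time, with $\alpha\approx1/2$ in most of their examples. This leaves two questions:
\begin{itemize}
\item Are there targets for which every accurate RBM mixes exponentially slowly?
\item How does the best possible error depend on the time allowed for mixing?
\end{itemize}

We show that the answer to the first question is no, and we answer the second up to constant factors. The worst-case error is of order $n/T$ at mixing time $T$, and of order $\min\{\sqrt{n/R},n/R\}$ at relaxation time $R$ (Theorem~\ref{thm:main}). Moreover, the error bound of \cite{MRA} can be met to within three bits by machines that mix in $O(\log m)$ sweeps. We know of no earlier universal approximation theorem for RBMs with a polynomial bound on the mixing time.

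Our construction starts from the hidden unit of \cite{MRA} that acts on a single face of the cube. We arrange disjoint faces in a tree and tune these units so that the sampler walks along it. Sampling by a walk on a tree of partial assignments is due to Sinclair and Jerrum \cite{SJ}. We also borrow interpolating distributions from simulated tempering \cite{MP}, the unary clock from Kitaev \cite{KSV}, and the step of computing an output and then erasing the input from Bennett \cite{Ben}. The new points are a tree of depth $O(\sqrt n)$ for every distribution on $n$ bits, and its realization by conditionally independent hidden units without extra visible units. The lower bounds use the forward-backward martingale decomposition \cite{LZ,NPSS}.

Section~\ref{sec:error} defines the errors and times. Section~\ref{sec:classes} treats two simple classes of distributions. Section~\ref{sec:construction} contains the main construction, and Section~\ref{sec:maximal} shows that it is optimal.

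\section{Approximation Error and Mixing Time}
\label{sec:error}

Let $\Xcal=\{0,1\}^n$, with Hamming distance $\dist$ and Hamming weight $|\cdot|$. We write $\log$ for the binary logarithm and $D(p\|q)=\sum_xp(x)\log(p(x)/q(x))$. Constants in $O(\cdot)$ are absolute, and $c>0$ is an absolute constant that may change from line to line.

Let $q$ be a joint distribution of $X\in\Xcal$ and a finite hidden variable $H$. We use the same letter for its marginals. The \emph{Gibbs sampler} is the chain $X_0,H_0,X_1,H_1,\dots$ with $H_t\sim q(\cdot\,|X_t)$ and $X_{t+1}\sim q(\cdot\,|H_t)$. Each draw is a \emph{step}, and two steps are a \emph{sweep}. The chains $(X_t)$ and $(H_t)$ are reversible with non-negative eigenvalues, since each kernel is a conditional expectation composed with its adjoint.

The \emph{mixing time} $\tmix$ is the least $t\ge1$ such that the law of $X_t$ is within total variation distance $1/4$ of $q$, for every initial state of positive probability. For an RBM this means every state in $\Xcal$. If $\lambda_2$ is the second eigenvalue of $(X_t)$, the \emph{relaxation time} is
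\begin{equation}\label{eq:rel}
\trel=\frac1{1-\lambda_2}=\sup_F\frac{\Var F(X)}{\E\Var(F(X)\,|\,H)} .
\end{equation}
One has $\trel\le1+\tmix/\ln2$ \cite[Chapter 12]{LP}. We study the maximal approximation error
\begin{equation*}
\Dmix(T)=\sup_p\ \inf\{D(p\|q):\ q\text{ is an RBM with $m$ hidden units and }\tmix\le T\},
\end{equation*}
where $p$ ranges over all distributions on $\Xcal$. Requiring $\trel\le R$ instead defines $\Drel(R)$. A hidden unit with zero weights does not affect $(X_t)$, so both quantities are non-increasing in $m$.

Non-negative weights $\omega(x,h)$ define a bipartite \emph{network}, whose edges are the pairs of positive weight. The random walk on it is the Gibbs sampler of the normalized weights. We write $\omega(a)$ for the total weight at a vertex $a$, and $\omega(Q,h)=\sum_{x\in Q}\omega(x,h)$. We need two standard facts, proved in the Appendix.

\begin{lemma}\label{lem:network}
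Consider a network with total edge weight $\Omega$.
\begin{enumerate}
\item[(a)] The expected return time to a vertex $a$ is at most $2\Omega/\omega(a)$ steps.
\item[(b)] Suppose that some hidden vertex is reached from every vertex in at most $B$ expected steps. Then after $O(B)$ sweeps the visible state is within total variation distance $1/20$ of equilibrium, from every start.
\end{enumerate}
\end{lemma}

\section{Model Classes}
\label{sec:classes}

\subsection{Partition models of decision trees}

A decision tree splits $\Xcal$ repeatedly in half along coordinates. Each node $v$ corresponds to a face $Q_v$ of the cube. The \emph{partition model} of the tree consists of the distributions that are constant on each leaf. By \cite{MRA}, a tree with $k$ leaves can be represented with $k-1$ hidden units. Twice as many give rapid mixing.

\begin{theorem}\label{thm:tree}
Let $p$ belong to the partition model of a decision tree with $k$ leaves and depth $d\ge1$, and let $0<\epsilon\le1$. There is an RBM with $2k-2$ hidden units, $D(p\|q)\le\epsilon$ and $\tmix=O(d^2/\epsilon)$.
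\end{theorem}

The complete tree gives $\tmix=O(n^2/\epsilon)$ for every $p$.

\begin{proof}
Discard the nodes with $p(Q_v)=0$ and let $\eta=\epsilon/(2d)$. Put $s_v=p(Q_v)/|Q_v|$ for leaves and $s_v=\eta\,p(Q_v)/|Q_v|$ for the other nodes. Let $\sigma_v$ be the sum of $s_u$ over the proper ancestors $u$ of $v$. Take zero visible biases, and give each $v$ other than the root $o$ a hidden unit with input $\ln(s_v/\sigma_v)-A\dist(x,Q_v)$. This is an affine function of $x$.

Let $A\to\infty$. In a hidden state of positive limit weight the active units lie on one branch. Call the deepest of them the type of the state, with type $o$ if no unit is active. Given a state of type $v$, the visible state is uniform on $Q_v$. At $x\in Q_v$ the states of type $v\ne o$ have total weight
\begin{equation*}
\frac{s_v}{\sigma_v}\prod_u\Big(1+\frac{s_u}{\sigma_u}\Big)=\frac{s_v}{s_o},
\end{equation*}
where the telescoping product runs over the proper ancestors $u\neq o$. So the visible chain converges to that of the network $\omega(x,v)=s_v1_{Q_v}(x)$. Its total weight is at most $1+d\eta$, and $\omega(x)\ge p(x)$. The limit divergence is therefore at most $\log(1+\epsilon/2)<\epsilon$.

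Start the walk at $v\ne o$. Until it hits a proper ancestor of $v$, its visible states lie in $Q_v$. Restrict the network to $Q_v$ and merge $v$ with its ancestors. The total weight is at most $2p(Q_v)+\sigma_v|Q_v|$, and the merged vertex has weight $(s_v+\sigma_v)|Q_v|$. Each return to it is a visit to a proper ancestor with probability $\sigma_v/(s_v+\sigma_v)$, independently of the past. Since $\sigma_v|Q_v|\ge\eta\,p(Q_v)/2$, Lemma~\ref{lem:network}(a) bounds the expected time to such a visit by $2+8/\eta$. Hence the root is reached in $O(d/\eta)$ expected steps. Apply Lemma~\ref{lem:network}(b) and take $A$ large.
\end{proof}

\subsection{Chains of product distributions}

A decision tree needs $K$ levels to fix $K$ bits. Product distributions can do this in about $\sqrt K$ levels.

\begin{lemma}\label{lem:ramp}
For $1\le K,\kappa\le n$ there is an integer $1\le N\le\sqrt{K/\kappa}+\log\log(4\kappa)+1$ with the following property. For every binary word $a$ of length at most $K$ there are product distributions $\mu_0,\dots,\mu_N$ on the words of that length such that $\mu_0$ is uniform, $\mu_N(a)\ge3/4$, $|\ln\mu_j|=O(n\log 2n)$, and
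\begin{equation*}
\sum_y\mu_i(y)^2/\mu_j(y)\le e^{9\kappa}\qquad\text{whenever }|i-j|=1 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $J=\lceil\sqrt{K/\kappa}\,\rceil$. Flip the bits of $a$ independently with probability $\delta$, where $\delta$ runs through
\begin{equation*}
\frac{i^2}{2J^2}\quad(i=J,J-1,\dots,1)\qquad\text{and then}\qquad\frac{2^{-2^i}}{J^2}\quad(i=1,\dots,\lceil\log\log4\kappa\rceil).
\end{equation*}
The first value is $1/2$. The last lies between $1/(4\kappa J)^2$ and $1/(4K)$. For consecutive values $\delta>\delta'$, the $\chi^2$-divergence of one bit, in either direction, is at most $2(\delta-\delta')^2/\delta'\le9/J^2$. Finally, $(1+9/J^2)^K\le e^{9\kappa}$.
\end{proof}

\section{Distributions that RBMs can sample}
\label{sec:construction}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ such that the following holds for $n\ge C_1$ and $\log n\le T\le2^{\sqrt n}$. For every distribution $p$ on $\Xcal$, with support of size $k$, there is an RBM such that:
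\begin{itemize}
\item $D(p\|q)\le C_1n/T$ and $\tmix\le C_1T$.
\item If $T\ge\sqrt n$, then $\trel\le C_1\min\{T,T^2/n\}$.
\item It has at most $\min\{2^n,C_1k\sqrt n\}$ hidden units, and its parameters are at most $C_1n^7$ in absolute value.
\end{itemize}
\end{theorem}

For example, any data set of polynomial size can be fitted to inverse polynomial accuracy by an RBM of polynomial size, with a polynomial mixing time bound that does not depend on the number of data points.

The idea is to replace the decision tree by a tree of depth $O(\sqrt n)$. On the way from a data point to the root, all its bits have to be released. Lemma~\ref{lem:ramp} releases a block quickly, provided the block is a function of the bits that stay fixed. So we first write a codeword for the block into coordinates that are already free, and then release the block. A codeword of a good source code looks nearly uniform, so it can be forgotten in a single level. Each such round roughly doubles the number of free coordinates.

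Throughout this section $n$ is large, and
\begin{equation*}
L=\min\{T,\sqrt n\},\qquad\kappa=\frac n{L^2},\qquad\rho=\exp\Big(\frac{9n}{LT}\Big),\qquad\eta=1-\frac1\rho,\qquad r=\lceil C_0L\rceil,
\end{equation*}
where the absolute constant $C_0\ge7$ is fixed below. Using $1/\eta\le1+1/\ln\rho$, we have
\begin{equation}\label{eq:par}
e^{9\kappa}\le e^9\rho,\qquad1/\eta\le2T/L,\qquad L\ge\max\{\log n,\log T\}.
\end{equation}

\subsection{A tree of disjoint faces}

Write $x=(f,z,y)$, with a \emph{flag} $f\in\{0,1\}^r$, a \emph{clock} $z\in\{0,1\}^r$ and $y\in\{0,1\}^{n-2r}$. Some flag value has probability at most $2^{-r}$. After relabeling the states of visible units, this value is $0$. Let $S=\{x:f\ne0,\ p(x)\ge4^{-n}\}$. Then
\begin{equation}\label{eq:lost}
p(\Xcal\setminus S)\le2^{-r}+2^{-n}\le2/(Tn^6).
\end{equation}
Let $\nu$ denote the measure $p1_S$ and its marginals.

Split $y$ into non-empty blocks $y^0,\dots,y^I$. The block $y^0$ has length $\lceil\kappa\rceil+1$. For $i\ge1$ the block $y^i$ has length $K_i=2^{i-1}\lceil\kappa\rceil$, except that $K_I$ may be smaller. Thus $y^{<i}$ has at least $K_i+1$ coordinates. Let $N_i$ be the number given by Lemma~\ref{lem:ramp} for $K=K_i+1$.

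For $i\ge1$ and each value $\sigma$ of $y^{>i}$ with $\nu(\sigma)>0$, choose a prefix-free code $\pi_\sigma$ for the values $s$ of $y^i$ with $\nu(s|\sigma)>0$. We take the codeword lengths
\begin{equation}\label{eq:code}
\ell(s)=1+\min\{K_i,\lceil-\log\nu(s|\sigma)\rceil\},\qquad\text{so that}\qquad2^{-\ell(s)}\ge\nu(s|\sigma)/4 .
\end{equation}
Such a code exists by Kraft's inequality, because $2^{-\ell(s)}\le\frac12(2^{-K_i}+\nu(s|\sigma))$.

\paragraph{Clocked nodes.}
These form the part of the tree nearest the root. Each has a \emph{pattern}, which is a face of the $y$-cube.

For $-1\le i\le I$ and each value $\sigma$ of $y^{>i}$ with $\nu(\sigma)>0$ there is a node $[\sigma]$ with pattern $\{y^{>i}=\sigma\}$. The case $i=I$ gives the root $o$. The case $i=-1$ gives nodes $[y]$ whose pattern is a point, and the parent of $[y]$ is $[y^{>0}]$.

The other clocked nodes lie on ramps. A \emph{ramp} is specified by a face $G$ of the $y$-cube, a non-empty set of \emph{target} coordinates that are free in $G$, and a word $a$ on the target. It is a path of $2N+1$ nodes. Positions $1,\dots,N$ have pattern $G$. Positions $N+1,\dots,2N+1$ have pattern $G\cap\{\text{target}=a\}$. For $i\ge1$ and $s,\sigma$ as above, the path from $[s\sigma]$ up to its ancestor $[\sigma]$ passes through two ramps with $N=N_i$:
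\begin{enumerate}
\item The first has $G=\{y^i=s,\ y^{>i}=\sigma\}$. Its target is the first $\ell(s)$ coordinates of $y^{<i}$, and $a=\pi_\sigma(s)$. It is traversed from position $1$ to position $2N+1$.
\item The second has $G=\{y^{<i}\text{ begins with }\pi_\sigma(s),\ y^{>i}=\sigma\}$. Its target is $y^i$, and $a=s$. It is traversed from position $2N+1$ to position $1$.
\end{enumerate}
Two ramps occupy either the same depths or disjoint sets of depths. In the first case their faces $G$ are disjoint, since the codes are prefix-free.

The nodes $[y]$ all have depth $t^*=1+\sum_i(4N_i+3)$. Since $2^{I-1}\kappa\le n$ and $\log n\le L$, Lemma~\ref{lem:ramp} gives $t^*=O(L+\log^2L)=O(L)$, with a constant independent of $C_0$. Fix $C_0$ so that $t^*\le r$. A clocked node $v$ of depth $t$ is assigned the face
\begin{equation*}
Q_v=\{(f,z,y):\ f=0,\ z=1^t0^{r-t},\ y\text{ in the pattern of }v\}.
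\end{equation*}

\paragraph{Entry nodes.}
From each $x\in S$, first change the clock to $1^{t^*}0^{r-t^*}$ and then change the flag to $0$, always correcting the leftmost wrong bit. This path ends at the point $Q_{[y]}$. Each move depends only on the current point, so these paths extend the tree. Their points with $f\ne0$ are the \emph{entry nodes}. For an entry node, $Q_v$ is that single point.

The whole tree has depth at most $3r$. Write $\bar v$ for the parent of $v$. The faces of two adjacent nodes differ in exactly one flag or clock coordinate, which we call the \emph{label} of the edge.

\begin{lemma}\label{lem:faces}
The faces $Q_v$ are disjoint. If $i$ labels an edge at $u$, and flipping coordinate $i$ takes some point of $Q_u$ into $Q_v$, then $u$ and $v$ are adjacent.
\end{lemma}

\begin{proof}
Patterns at the same depth are disjoint, which gives the first claim. If the edge labeled $i$ has an entry node as an end, then both its ends are points, and the flip leads to the other end. Otherwise $u$ and $v$ are clocked nodes at consecutive depths whose patterns intersect. At any given depth, either every pattern is contained in the parent's pattern, or every node is an only child and its pattern contains the parent's. In both cases disjointness within a depth forces $u$ and $v$ to be adjacent.
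\end{proof}

Let $M_v$ be the $\nu$-mass of the entry nodes in the subtree at $v$, including $v$. Then $M_v\ge4^{-n}$ and $M_{[\sigma]}=\nu(\sigma)$. Define
\begin{equation}\label{eq:w}
w_v=\eta\,\rho^{\,3r-\operatorname{depth}(v)}M_v,\qquad\text{so that}\qquad w_{\bar v}=\rho\,w_vM_{\bar v}/M_v .
\end{equation}

\subsection{The hidden units}

Let $A=n^5$. The RBM has unnormalized weights
\begin{equation*}
\hat\omega(x,h)=\exp\Big(A\Phi(x,h)+\sum_jh_j\psi_j(x)\Big),\qquad\Phi(x,h)=-1-3|f|-3|z|+\sum_jh_j\phi_j(x),
\end{equation*}
where the $\phi_j$ and $\psi_j$ are affine and the $\phi_j$ are integer valued. We define the $\phi_j$ first. There are two kinds of hidden units.

Each ramp has $N$ \emph{ramp units}. For the $j$-th of them, let $t<t'$ be the depths of positions $j$ and $2N+2-j$, in increasing order, and put
\begin{equation*}
\phi(x)=-1+z_t+z_{t+1}-z_{t'}-z_{t'+1}-2|f|-2\dist(y,G).
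\end{equation*}
This is $0$ on the faces of these two nodes, $1$ on the faces of the nodes between them, and negative on all other faces $Q_v$. At any $x\in\Xcal$ we have $\phi\le1$, and $\phi\ge0$ requires $y\in G$. Hence
\begin{equation}\label{eq:distinct}
\text{the ramp units with $\phi(x)\ge0$ have distinct values of $t$.}
\end{equation}
Since $\phi=1$ requires $z_t=1$, at most $|z|$ ramp units have $\phi(x)=1$.

Each node $v$ has one \emph{face unit}, with
\begin{equation*}
\phi_v(x)=P_v\,(1-d_v(x)).
\end{equation*}
Here $d_v(x)$ counts the fixed coordinates of $Q_v$ that $x$ violates, with weight $1$ for labels of edges at $v$ and weight $2$ for the others. The integer $P_v\ge1$ is the value of $1+3|f|+3|z|$ on $Q_v$, minus the number of ramp units with $\phi=1$ there.

It follows that $\max_h\Phi(x,h)=0$ if $x$ lies in a face $Q_v$, and that the maximum is negative otherwise. Call $(x,h)$ a \emph{ground pair} if $\Phi(x,h)=0$. By Lemma~\ref{lem:faces}, the ground pairs with $x\in Q_v$ are those whose active units are:
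\begin{itemize}
\item the face unit $v$;
\item any set of face units of neighbors $u$ of $v$ with $d_u(x)=1$;
\item a set of ramp units that is a \emph{setting} of $v$.
\end{itemize}
The settings are as follows. A node at position $j$ or $2N+2-j$ of a ramp, with $j\le N$, has two: the first $j-1$ units and the first $j$ units of that ramp. The node at position $N+1$ has one, consisting of all $N$ units. Every other node has only the empty setting. Adjacent nodes share exactly one setting. We call the setting that $v$ shares with $\bar v$ its \emph{upper} setting, and the other one, if there is one, its \emph{lower} setting. The empty setting of the root counts as upper.

Put $\beta_{uv}=M_u/M_v$ if $u$ is an entry node with parent $v$, and $\beta_{uv}=1$ for all other ordered pairs of neighbors. At $x\in Q_v$, the children $u$ with $d_u(x)=1$ are either entry nodes, with $\sum_u\beta_{uv}\le1$, or a single clocked node. Including the parent, we get
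\begin{equation}\label{eq:six}
\prod_{u:\,d_u(x)=1}(1+\beta_{uv})\le2e<6 .
\end{equation}

Next we define measures $\alpha_v$ and $\alpha_v'$ on $Q_v$ for the upper and the lower setting. We put $\alpha'_v=0$ if there is no lower setting.
\begin{itemize}
\item For a clocked node, $\alpha_v$ has total mass $w_v$, and $\alpha'_v$ has total mass $w_v/\rho$ if it is not zero. At positions $1,\dots,N$ of a ramp, the measure of the setting with $i$ units is proportional to $\mu_i$ from Lemma~\ref{lem:ramp}, evaluated on the target. At all other clocked nodes the measures are uniform.
\item For an entry node $Q_v=\{x\}$, we require $\alpha_v(x)\prod_u(1+\beta_{uv})=w_v+\nu(x)$, where $u$ runs over the neighbors of $v$.
\end{itemize}
We choose the $\psi_j$ so that a ground pair with $x\in Q_v$ has weight
\begin{equation}\label{eq:omega}
\omega(x,h)=\alpha_v(x)\prod_u\beta_{uv}\qquad\text{or}\qquad\omega(x,h)=\alpha'_v(x)\prod_u\beta_{uv},
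\end{equation}
according to its setting. The product is over the active face units $u\ne v$.

To achieve this, give the $j$-th unit of a ramp the function $\psi=\ln(\mu_j/\mu_{j-1})+\gamma+\gamma'z_{t'}$. By telescoping, every setting then has the required shape on its face. The constants $\gamma$ and $\gamma'$ fix the ratio of the two masses at the two nodes where $\phi=0$. For the face unit $u$, let $\psi_u$ be an affine function of the coordinates that label edges at $u$. Its value on $Q_u$ and its values after flipping one such coordinate can be prescribed independently. The first fixes the mass of $\alpha_u$. The others are set to $\ln\beta_{uv}$. This is consistent, because neighbors $v$ that share a label all have $\beta_{uv}=1$.

By \eqref{eq:par} and \eqref{eq:w}, all $|\ln w_v|$ and $|\ln\beta_{uv}|$ are $O(n)$. So $|\psi|=O(n\log n)$ for ramp units and $|\psi_u|=O(r^2n\log n)$ for face units. In particular, $|\psi_j|=O(n^3)$ on all of $\Xcal$.

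\subsection{The walk on the ground pairs}

We first study the network formed by the ground pairs with the weights \eqref{eq:omega}. Let $g_v$ be the hidden state that consists of the face unit $v$ and the upper setting of $v$. For $v\ne o$, let $h_v$ be $g_v$ with the face unit $\bar v$ added. A tree has no triangles, so the states $h_v$ are the only hidden vertices joined to two different faces, and $h_v$ is joined only to $Q_v$ and $Q_{\bar v}$. Let $\Omega_v$ be the total weight of the ground pairs whose visible state lies in a face of the subtree at $v$.

\begin{lemma}\label{lem:weights}
We have $\Omega_v\le13w_v/\eta$ and $\Omega_o\le\rho^{12(3r+1)}$. For $v\ne o$, both $\omega(Q_v,h_v)$ and $\omega(Q_{\bar v},h_v)$ are at least $cw_v$.
\end{lemma}

\begin{proof}
By \eqref{eq:six}, the weight on $Q_u$ is at most $12w_u+\nu(Q_u)$. The numbers $M_u$ at any one depth of the subtree at $v$ sum to at most $M_v$. Summing a geometric series gives
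\begin{equation*}
\Omega_v\le M_v\Big(1+\frac{12}\rho\big(\rho^{\,3r-\operatorname{depth}(v)+1}-1\big)\Big).
\end{equation*}
This implies the first bound, and the second by Bernoulli's inequality.

If $v$ is an entry node, then $Q_v$ and $Q_{\bar v}$ are points. The two weights are $\alpha_v\ge w_v/6$ and $\beta_{v\bar v}\alpha_{\bar v}\ge w_v/6$, by \eqref{eq:w} and \eqref{eq:six}.

Let $v$ be clocked. The shared setting has mass $w_v$ on $Q_v$, and mass at least $w_{\bar v}/\rho\ge w_v$ on $Q_{\bar v}$. The state $h_v$ receives the part of each measure where $y$ lies in both patterns. This settles the case of equal patterns. In the other cases one pattern contains the other, and only the larger one needs checking:
\begin{itemize}
\item If the nodes are at positions $N$ and $N+1$ of a ramp, the fraction received is $\mu_N(a)\ge3/4$.
\item If $v=[y]$, then $\omega(Q_{\bar v},h_v)=2^{-\lceil\kappa\rceil-1}w_{\bar v}\ge2^{-\kappa-2}\rho\,w_v\ge cw_v$ by \eqref{eq:par}.
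\item If $v$ is at position $1$ of a second ramp, then $\omega(Q_{\bar v},h_v)=2^{-\ell(s)}w_{\bar v}\ge w_v/4$ by \eqref{eq:code} and \eqref{eq:w}.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:walk}
The walk on the ground pairs has the following properties.
\begin{enumerate}
\item[(a)] From every $x\in Q_v$ it visits $g_v$ within three steps with probability at least $c$.
\item[(b)] From $g_v$, $v\ne o$, it is in $Q_{\bar v}$ after three steps with probability at least $cw_v/\omega(g_v)$.
\item[(c)] From every vertex it reaches $g_o$ in $O(T)$ expected steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:six}, with probability at least $1/6$ no face unit other than $v$ is activated, independently of the setting. If the setting is the upper one, the walk is at $g_v$. Otherwise the next visible state $X$ has law proportional to $\alpha'_v$. By Jensen's inequality, Lemma~\ref{lem:ramp} and \eqref{eq:par}, the following setting is the upper one with probability
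\begin{equation*}
\E\,\frac1{1+\alpha'_v(X)/\alpha_v(X)}\ \ge\ \frac1{1+e^{9\kappa}/\rho}\ \ge\ \frac1{1+e^9}.
\end{equation*}
Now use \eqref{eq:six} once more.

(b) Let $Q'\subseteq Q_v$ be the set of points joined to $h_v$. By \eqref{eq:six} and the Cauchy--Schwarz inequality, two steps lead from $g_v$ to $h_v$ with probability at least
\begin{equation*}
\frac1{6\alpha_v(Q_v)}\sum_{x\in Q'}\frac{\alpha_v(x)^2}{\alpha_v(x)+\alpha'_v(x)}\ \ge\ \frac{\alpha_v(Q')^2}{12\,\alpha_v(Q_v)^2}\ \ge\ c .
\end{equation*}
The last inequality is Lemma~\ref{lem:weights} for clocked nodes, and $Q'=Q_v$ for entry nodes. For the third step, use $\omega(Q_{\bar v},h_v)\ge cw_v$, $\omega(Q_v,h_v)\le\omega(g_v)$ and $w_v\le6\,\omega(g_v)$.

(c) Take the edges counted in $\Omega_v$, and attach to $h_v$ one new vertex, representing $Q_{\bar v}$, by an edge of weight $\omega(Q_{\bar v},h_v)$. Apply Lemma~\ref{lem:network}(a) at the new vertex. It shows that the expected time from $h_v$ to $Q_{\bar v}$ is at most
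\begin{equation}\label{eq:door}
1+2\Omega_v/\omega(Q_{\bar v},h_v)=O(1/\eta).
\end{equation}

We claim that the expected time from any $x\in Q_v$ to $Q_{\bar v}$ is also $O(1/\eta)$. Suppose that $v$ is an entry node. Among the edges counted in $\Omega_v$, the vertex $h_v$ is joined only to $x$. Lemma~\ref{lem:network}(a) bounds the expected time from $x$ to $h_v$ by $2\Omega_v/\omega(Q_v,h_v)=O(1/\eta)$, and \eqref{eq:door} finishes this case.

Suppose that $v$ is clocked, so that $\omega(g_v)=w_v$. By (a) and (b), from every point of $Q_v$ the walk reaches $Q_{\bar v}$ within six steps with probability at least $c$. So it makes $O(1)$ expected visits to $Q_v$ before reaching $Q_{\bar v}$. After each visit it either is in $Q_v\cup Q_{\bar v}$ two steps later, or it moves to $h_u$ for a child $u$. In the second case it returns to $Q_v$ in $O(1/\eta)$ expected steps, by \eqref{eq:door} for $u$. This proves the claim.

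The same argument, using only (a), bounds the expected time from $Q_o$ to $g_o$. Summing along a path to the root gives $O(r/\eta)$, which is $O(T)$ by \eqref{eq:par}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Size.}
A ramp has $N$ ramp units and at least $N$ nodes whose faces contain two or more points. Hence $m\le\sum_v|Q_v|\le2^n$. Every node lies on the path from a point of $S$ to the root, so also $m\le2(3r+1)k$. The functions $A\phi_j+\psi_j$ are $O(n^7)$ on the cube, and so are all the parameters.

\paragraph{Pairs that are not ground pairs.}
Fix $x$. At most $n+1$ face units and at most $r$ ramp units have $\phi_j(x)\ge0$. A hidden state that uses only these units has weight $\exp(A\Phi\pm O(n^4))$. Summing over the non-empty sets of further active units multiplies this weight by at most $(1+e^{-A+O(n^3)})^{2^n}-1$. So every ground pair has weight at least $e^{-O(n^4)}$, while all other pairs together have weight at most $e^{-A+O(n^4)}$.

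Consequently, at every vertex of the ground network the sampler uses a non-ground pair with probability at most $e^{-n^4}$. Otherwise it makes a step of the walk in Lemma~\ref{lem:walk}. The two equilibrium distributions also differ by at most $e^{-n^4}$ in total variation.

\paragraph{States outside the faces.}
Let $x$ lie in no face $Q_v$, and suppose that $\phi_u(x)=0$. Then $x$ arises from a point of $Q_u$ by flipping the label of an edge at $u$. Both ends of this edge are clocked, since otherwise $x$ would be the other end. So the clock of $x$ is $1^t0^{r-t}$ for some $t$, and $u$ has depth $t\pm1$. There is at most one such $u$ at each of these depths, and its input at $x$ is exactly $0$.

With probability at least $1/4-o(1)$, therefore, the next hidden state contains only ramp units with $\phi(x)\ge0$. By \eqref{eq:distinct}, at most two of these have a positive coefficient in $\phi$ on a given clock bit, and none has one on a flag bit. Every flag and clock unit then receives input at most $-3A+2A+O(n^4)$. It follows that
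\begin{equation}\label{eq:reset}
\text{from a state outside the faces, one sweep leads to $Q_o$ with probability at least $1/5$.}
\end{equation}

\paragraph{Mixing time.}
By \eqref{eq:reset}, the sampler is in a face within $15$ sweeps, except with probability at most $1/20$. From then on, couple it with the walk on the ground pairs. By Lemmas~\ref{lem:walk}(c) and~\ref{lem:network}(b), its distance from equilibrium after $O(T)$ sweeps is at most $1/20+1/20+O(T)e^{-n^4}<1/4$.

\paragraph{Divergence.}
For $x\in S$ we have $\hat\omega(x)\ge p(x)$. For every $x$ we have $\hat\omega(x)\ge\hat\omega(x,0)\ge e^{-O(n^6)}$. Lemma~\ref{lem:weights} gives $Z\le\rho^{12(3r+1)}+e^{-n^4}$. With \eqref{eq:lost},
\begin{equation*}
D(p\|q)=\log Z+\sum_xp(x)\log\frac{p(x)}{\hat\omega(x)}\le O(r\ln\rho)+O(1/T)=O(n/T).
\end{equation*}

\paragraph{Relaxation time.}
We already have $\trel=O(\tmix)=O(T)$. For the other bound we use the argument behind Cheeger's inequality. For a function $F$ on visible and hidden states, let $\mathcal E(F)=\sum_{x,h}\hat\omega(x,h)|F(x)-F(h)|$. Let $Y_0,Y_1,\dots$ be the successive states of the sampler, step by step. By stationarity,
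\begin{equation*}
\sum_a\hat\omega(a)\,\E\Big[\sum_{i=1}^6|F(Y_i)-F(Y_{i-1})|\ \Big|\ Y_0=a\Big]=12\,\mathcal E(F).
\end{equation*}
The expectation is at least $|F(a)-F(a')|$ times the probability of visiting $a'$ within six steps, for any $a'$. Parts (a) and (b) of Lemma~\ref{lem:walk} hold for the sampler with a smaller $c$. Let $v(x)$ be the node whose face contains $x$, with $v(x)=o$ if there is none. Using also \eqref{eq:reset}, we obtain
\begin{equation*}
\sum_x\hat\omega(x)|F(x)-F(g_{v(x)})|+\sum_{v\ne o}w_v|F(g_v)-F(g_{\bar v})|=O(\mathcal E(F)).
\end{equation*}
The faces in the subtree at $v$ have total $\hat\omega$-weight at most $2\Omega_v\le26w_v/\eta$. The triangle inequality along paths to the root now gives
\begin{equation}\label{eq:L1}
\sum_x\hat\omega(x)|F(x)-F(g_o)|=O(\mathcal E(F)/\eta).
\end{equation}
Given a function $\chi$ on $\Xcal$, extend it by $\chi(h)=\E[\chi(X)|H=h]$, and subtract a constant so that $\chi(g_o)=0$. Apply \eqref{eq:L1} to $F=\chi^2$. By Cauchy--Schwarz and $\E\chi(H)^2\le\E\chi(X)^2$,
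\begin{equation*}
\E\chi(X)^2\le O(1/\eta)\,\big(\E\Var(\chi(X)|H)\big)^{1/2}\big(\E\chi(X)^2\big)^{1/2}.
\end{equation*}
So $\trel=O(1/\eta^2)$ by \eqref{eq:rel}. For $T\ge\sqrt n$ this is $O(T^2/n)$ by \eqref{eq:par}. \qed

\section{Maximal Approximation Errors of Rapidly Mixing RBMs}
\label{sec:maximal}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge C$ and $m\ge2^n$,
\begin{align*}
\frac1{1024}\,\frac nT&\le\Dmix(T)\le C\,\frac nT&&\text{for }C\log n\le T\le2^{\sqrt n},\\
\frac1{512}\min\Big\{\sqrt{\frac nR},\frac nR\Big\}&\le\Drel(R)\le C\min\Big\{\sqrt{\frac nR},\frac nR\Big\}&&\text{for }C\le R\le2^{\sqrt n}.
\end{align*}
The lower bounds hold for all $n\ge2$, all $m$ and all $T,R\ge1$. They remain valid for every joint distribution whose conditionals $q(\cdot\,|h)$ are product distributions.
\end{theorem}

Thus an error tolerance $\epsilon$ with $Cn2^{-\sqrt n}\le\epsilon\le n/\log n$ requires a mixing time of order $n/\epsilon$, and this suffices. The second line shows that a constant spectral gap is already compatible with error $O(\sqrt n)$ for every target. For comparison, the maximal error of the independence model is $n-1$ \cite{AK}.

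With fewer hidden units we get the following bound.

\begin{corollary}\label{cor:small}
Let $l=\lfloor\log m\rfloor$ satisfy $C\le l\le n$, and let $C\log l\le T\le2^{\sqrt l}$. Then $\Dmix(T)\le n-l+Cl/T$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the marginal of $p$ on $l$ coordinates. Give the other visible units zero weights and biases. They are exactly uniform after one sweep, and they add at most $n-l$ to the divergence.
\end{proof}

For large $m$ and $T=Cl$ the bound is $n-l+1$. It exceeds $n-1-\log(m+1)$ by at most three bits.

The lower bound for the mixing time is the case $S=\{0\cdots0,1\cdots1\}$ of the next theorem.

\begin{theorem}\label{thm:code}
Let $p$ be uniform on a set $S$ of at least two points with pairwise distances at least $\Delta\ge2$. If all $q(\cdot\,|h)$ are product distributions and $\tmix\le T$, then
\begin{equation*}
D(p\|q)\ge\frac{\Delta^2}{1024\,nT}.
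\end{equation*}
\end{theorem}

A random set of between $2$ and $2^{n/20}$ points has $\Delta\ge n/4$ with probability tending to one, by Hoeffding's inequality. So $n/T$ is also the optimal order of the error for almost all such data sets. Both lower bounds rest on one lemma.

\begin{lemma}\label{lem:increment}
Suppose that all $q(\cdot\,|h)$ are product distributions. Let $F:\Xcal\to\mathbb R$ be $1$-Lipschitz, and let $S$ contain no two adjacent points. For the sampler started in equilibrium, $U=F(X_t)-F(X_0)$ satisfies
\begin{equation*}
\Pr(|U|\ge\lambda)\le4e^{-\lambda^2/(2nt)}\qquad\text{and}\qquad\E U^2\le4nt\,q(\Xcal\setminus S).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
Put $F(h)=\E[F(X)|H=h]$. Then $U=V-V'$, where
\begin{equation*}
V=\sum_{i<t}\big(F(X_{i+1})-F(H_i)\big),\qquad V'=\sum_{i<t}\big(F(X_i)-F(H_i)\big).
\end{equation*}
The terms of $V$ are martingale differences, and $V'$ has the same law as $V$ by time reversal. Given the past, $X_{i+1}$ has independent coordinates. By the bounded differences inequality \cite{BLM}, each term has conditional moment generating function at most $e^{s^2n/8}$ at $s\in\mathbb R$. Hence $\Pr(|V|\ge\lambda/2)\le2e^{-\lambda^2/(2nt)}$, which gives the first bound.

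Fix $h$ and let $q_i=q(x_i=1|h)$. The Efron--Stein inequality \cite{BLM} gives $\Var(F(X)|h)\le\sum_iq_i(1-q_i)$. Every edge of the cube in direction $i$ has an end outside $S$, so $\min\{q_i,1-q_i\}\le q(\Xcal\setminus S\,|\,h)$. Thus $\E V^2\le nt\,q(\Xcal\setminus S)$, and $\E U^2\le4\E V^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
We may assume that $T=\tmix$ and that $q$ is positive on $S$. Put $\theta=\Delta^2/(nT)$. The balls $B_s=\{x:\dist(x,s)<\Delta/2\}$, $s\in S$, are disjoint. So $S'=\{s\in S:q(B_s)\le1/2\}$ omits at most one point of $S$, and $p(S')\ge1/2$. The data processing inequality gives
\begin{equation}\label{eq:dp}
D(p\|q)\ge-\tfrac12\log q(S')-1\qquad\text{and}\qquad D(p\|q)\ge-\log q(S)\ge q(\Xcal\setminus S).
\end{equation}

For independent random signs $e_s$, the function $F(x)=\sum_{s\in S}e_s\max\{0,\Delta/2-\dist(x,s)\}$ is $1$-Lipschitz. If $x\notin B_s$, then $|F(x)-F(s)|\ge\Delta/2$ with probability at least $1/2$. Started at $s\in S'$, the sampler is outside $B_s$ after $T$ sweeps with probability at least $1/4$. Hence, for some choice of signs,
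\begin{equation*}
\Pr\big(|F(X_T)-F(X_0)|\ge\Delta/2\big)\ge q(S')/8 .
\end{equation*}
Lemma~\ref{lem:increment} now yields $q(S')\le32e^{-\theta/8}$ and $q(\Xcal\setminus S)\ge\theta\,q(S')/128$. We insert these into \eqref{eq:dp}. If $\theta\ge64$, then $D(p\|q)\ge\theta/16-7/2\ge\theta/128$. If $\theta<64$ and $q(S')<1/8$, then $D(p\|q)\ge1/2\ge\theta/128$. If $q(S')\ge1/8$, then $D(p\|q)\ge\theta/1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first upper bound, apply Theorem~\ref{thm:upper} with $T/C_1$ in place of $T$. For the second, put $R'=R/C_1$ and apply it with $T=\max\{R',\sqrt{nR'}\}$, for which $\min\{T,T^2/n\}=R'$. The first lower bound is Theorem~\ref{thm:code} with $\Delta=n$.

For the second lower bound, let $p$ be uniform on $S=\{\mathbf0,\mathbf1\}$. Suppose that $\trel\le R$ and that $\epsilon=D(p\|q)$ is finite. Then $\sqrt{q(\mathbf0)q(\mathbf1)}=2^{-\epsilon-1}$. For $t=\lceil R(\epsilon+2)\rceil$ we have $\lambda_2^t\le2^{-\epsilon-2}$, so in equilibrium
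\begin{equation*}
\Pr(X_0=\mathbf0,\,X_t=\mathbf1)\ge q(\mathbf0)q(\mathbf1)-\lambda_2^t\sqrt{q(\mathbf0)q(\mathbf1)}\ge2^{-2\epsilon-3}.
\end{equation*}
Apply Lemma~\ref{lem:increment} to $F(x)=|x|$. If $\epsilon\ge1$, then $t\le4R\epsilon$, and the tail bound gives $n\le2t(2\epsilon+5)\le56R\epsilon^2$. If $\epsilon<1$, then $t\le4R$, and the second moment bound gives $n^2/32\le16nR\,q(\Xcal\setminus S)\le16nR\epsilon$. In both cases $\epsilon\ge\frac1{512}\min\{\sqrt{n/R},n/R\}$.
\end{proof}

\section{Conclusion}

Accuracy and sampling speed do compete in RBMs, but the unavoidable cost is polynomial. In the worst case over targets, the best possible product of error and mixing time is of order $n$. No other model with conditionally independent visible units does better by more than a constant factor. For relaxation times $R\le n$ the optimal error decays like $R^{-1/2}$. This is the exponent seen most often in \cite{DU}, although those experiments concern autocorrelation times for particular targets and are not implied by a worst-case statement.

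Several points remain open. For $T<C\log n$ and for $T>2^{\sqrt n}$ our bounds do not match. In the second range Theorem~\ref{thm:tree} gives the upper bound $O(n^2/T)$. We have not minimized the number of hidden units. Each sweep updates all of them, so our results are consistent with the hardness of sampling \cite{LS}. Finally, the theorems show that accurate and rapidly mixing parameters exist, but not that a gradient-based training rule finds them.

\begin{thebibliography}{99}

\bibitem{AF} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{AK} N.~Ay and A.~Knauf. Maximizing multi-information. \emph{Kybernetika}, 42:517--538, 2006.

\bibitem{Ben} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17:525--532, 1973.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

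\bibitem{DU} L.~Dabelow and M.~Ueda. Three learning stages and accuracy-efficiency tradeoff of restricted Boltzmann machines. \emph{Nature Communications}, 13, 2022. arXiv:2209.00873.

\bibitem{FGY} W.~Feng, H.~Guo, and M.~Yang. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963, 2026.

\bibitem{Jel} A.~Jelin\v{c}i\v{c} et al. An efficient probabilistic hardware architecture for diffusion-like models. arXiv:2510.23972, 2025.

\bibitem{KSV} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and Quantum Computation}. AMS, 2002.

\bibitem{KQWW} Y.~Kwon, Q.~Qin, G.~Wang, and Y.~Wei. A phase transition in sampling from restricted Boltzmann machines. arXiv:2410.08423, 2024.

\bibitem{LB} N.~Le Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Computation}, 20:1631--1649, 2008.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.

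\bibitem{LS} P.~M. Long and R.~A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In \emph{ICML}, pages 703--710, 2010.

\bibitem{LZ} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19:451--458, 1992.

\bibitem{MA} G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. \emph{Neural Computation}, 23:1306--1319, 2011.

\bibitem{MR} G.~Mont\'ufar and J.~Rauh. Hierarchical models as marginals of hierarchical models. \emph{Int. J. Approx. Reason.}, 88, 2017. arXiv:1508.03606.

\bibitem{MRA} G.~Mont\'ufar, J.~Rauh, and N.~Ay. Expressive power and approximation errors of restricted Boltzmann machines. In \emph{NIPS 24}, pages 415--423, 2011. Corrected version arXiv:1406.3140.

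\bibitem{NPSS} A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134:165--197, 2006.

\bibitem{RCM} C.~Roussel, S.~Cocco, and R.~Monasson. Barriers and dynamical paths in alternating Gibbs sampling of restricted Boltzmann machines. \emph{Phys. Rev. E}, 104:034109, 2021.

\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82:93--133, 1989.

\bibitem{Tosh} C.~Tosh. Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends. In \emph{ICML}, pages 840--849, 2016.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
(a) The expected return time to $a$ is the reciprocal of its stationary probability within its connected component. This probability is at least $\omega(a)/(2\Omega)$.

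(b) Let $g$ be the given hidden vertex, and let $P$ be the kernel of $(H_t)$. The expected hitting time of $g$ from equilibrium equals $\sum_{t\ge0}\big(P^t(g,g)/q(g)-1\big)$ \cite[Chapter 2]{AF}, so this sum is at most $B$. The terms are non-negative and non-increasing, because $P$ is reversible with non-negative eigenvalues. The $\chi^2$-divergence of $P^t(g,\cdot)$ from equilibrium is the term with index $2t$, and hence it is at most $B/(2t)$. From any start, the chain misses $g$ during $t$ sweeps with probability at most $B/t$. So $H_{2t}$, and with it $X_{2t+1}$, is within total variation distance $B/t+\sqrt{B/t}$ of equilibrium.
\end{proof}

\end{document}
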